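\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{center}
{\Large \textbf{A short proof of asymptotic normality for the independence test based on the kernel normalized cross-covariance operator}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We give a short, self-contained proof of a theorem of Manfoumbi Djonguet and Nkiet: under independence, the standardized squared Hilbert-Schmidt norm of the empirical normalized cross-covariance operator is asymptotically standard normal. One operator inequality removes the estimated normalizations, and one Taylor expansion makes the summands Gaussian. The proof needs neither universal kernels nor summability of the square roots of the eigenvalues, and it covers a wider range of regularization parameters.

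\bigskip

\section{Introduction}

\noindent Kernel methods reduce the question of whether two random variables are independent to that of whether an operator vanishes, and they apply to curves as readily as to vectors. Gretton et al. \cite{gretton05} measured dependence by the squared Hilbert-Schmidt norm of the cross-covariance operator, whereas Fukumizu et al. \cite{fukumizu08} used the normalized cross-covariance operator (NOCCO) studied in \cite{fukumizu07}. Manfoumbi Djonguet and Nkiet \cite{manfoumbi22} then showed that a standardized estimator of the latter measure has a normal limit under independence, so that the test can be calibrated without permutations. Their proof follows the two-sample analysis of Harchaoui et al. \cite{harchaoui08}. It imports trace-norm perturbation bounds from that work, separates the diagonal of a quadratic form, and applies a martingale central limit theorem to the rest, which requires a long computation of the variance of a conditional variance. Related normalized tests have recently been studied in \cite{attwood26}, where spectral truncation leads to a chi-squared limit, and in \cite{score26}, which uses a comparison with Gaussian quadratic forms in a Hilbert space.

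Part of the argument of \cite{manfoumbi22} could be delegated to a general theorem on quadratic statistics. Such theorems are proved by martingale methods in \cite{hall84,peng18}, and Gaussian approximations in Kolmogorov distance are given in \cite{xu14,huang23,naumov26}. Quoting one of them only moves the work elsewhere, and the estimated normalizations must still be dealt with. In this paper we prove the whole theorem directly, from two short lemmas. More specifically, we observe that after normalization the relevant sum has variance at most one in every direction. Its summands can therefore be replaced by Gaussian ones inside a characteristic function, and the error is controlled by the fourth moment of a sum of independent \emph{real} variables. No martingale, separation of the diagonal, smoothing or anti-concentration estimate is needed. The statistic, its centering and its scale are then all compared with their population versions by the same operator inequality, without any trace-norm estimate.

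Both devices are classical. The replacement method is due to Lindeberg \cite{lindeberg22}; see \cite{kuelbs74} for Hilbert spaces and \cite{rotar79,chatterjee06} for nonlinear functions. The closest antecedent of our first lemma is the invariance principle of Xu et al. \cite{xu14} for squared Euclidean norms. Multiplicative comparison of regularized covariance operators is standard in kernel regression and testing (e.g., \cite{caponnetto07,hagrass26}). Our contribution is the short route to the theorem, together with the weaker assumptions that it allows. Section 2 fixes the notation, Section 3 defines the statistic and states the theorem, and Section 4 contains the proofs.

\section{Preliminary notions}

\noindent Let $X$ and $Y$ be random variables with values in metric spaces $\mathcal{X}$ and $\mathcal{Y}$. Let $K$ and $L$ be measurable positive semi-definite kernels on these spaces, with real reproducing kernel Hilbert spaces $\mathcal{H}_\mathcal{X}$ and $\mathcal{H}_\mathcal{Y}$. As in \cite{manfoumbi22}, these Hilbert spaces are taken to have countable orthonormal bases. We write $\mathbb{I}$ for an identity operator, $\Vert\cdot\Vert_\HS$ for the Hilbert-Schmidt norm, and $x\otimes y$ for the operator $h\mapsto\langle x,h\rangle y$, so that
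\[
\langle x\otimes y,x'\otimes y'\rangle_\HS=\langle x,x'\rangle\langle y,y'\rangle .
\]
When $K$ is bounded, so is $\Vert K(X,\cdot)\Vert=K(X,X)^{1/2}$, and the mean element and covariance operator
\[
m_X=\E\, K(X,\cdot),\qquad
\Sigma_X=\E\Big(\big(K(X,\cdot)-m_X\big)\otimes\big(K(X,\cdot)-m_X\big)\Big)
\]
are well defined. The operator $\Sigma_X$ is positive and has finite trace. We fix an orthonormal basis $\{e_p\}$ of $\mathcal{H}_\mathcal{X}$ with $\Sigma_Xe_p=\lambda_pe_p$, and we define $m_Y$, $\Sigma_Y$ and a basis $\{f_q\}$ with $\Sigma_Yf_q=\mu_qf_q$ in the same way.

We shall use the following elementary fact. If $W_1,\dots,W_n$ are i.i.d. in a separable Hilbert space, with a law that may depend on $n$, and if $\Vert W_1\Vert\leq M_n$ for a constant $M_n$, then their average $\overline{W}$ satisfies $\E\Vert\overline{W}-\E W_1\Vert^2\leq M_n^2/n$. Hence
\begin{equation}\label{mean}
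\Vert\overline{W}-\E W_1\Vert=O_P(M_n\,n^{-1/2}).
\end{equation}

\section{The NOCCO statistic under independence}

\noindent We first recall the statistic of \cite{manfoumbi22}, and then give its limit under the hypothesis $\mathscr{H}_0$ that $X$ and $Y$ are independent.

\subsection{The test statistic}

\noindent Given i.i.d. copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, put $u_j=K(X_j,\cdot)-m_X$ and $v_j=L(Y_j,\cdot)-m_Y$, and let a bar denote the average over $j$. The usual empirical operators, in which $m_X$ and $m_Y$ cancel, are
\[
\widehat{\Sigma}_X=\frac1n\sum_{j=1}^nu_j\otimes u_j-\overline{u}\otimes\overline{u},\qquad
\widehat{\Sigma}_{XY}=\frac1n\sum_{j=1}^nv_j\otimes u_j-\overline{v}\otimes\overline{u},
\]
and similarly $\widehat{\Sigma}_Y$. Throughout, $\{\gamma_n\}$ is a sequence of positive numbers tending to $0$. The squared norm of the empirical NOCCO is
\[
\widehat{N}_n=\big\Vert(\widehat{\Sigma}_X+\gamma_n\mathbb{I})^{-1/2}\,\widehat{\Sigma}_{XY}\,(\widehat{\Sigma}_Y+\gamma_n\mathbb{I})^{-1/2}\big\Vert_\HS^2 .
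\]
For $r\in\{1,2\}$ and a positive operator $\Sigma$ of finite trace, let
\[
d_r(\Sigma,\gamma)=\Big\{\Tr\big(\Sigma^r(\Sigma+\gamma\mathbb{I})^{-r}\big)\Big\}^{1/r},
\]
and put
\[
D_{r,n}=d_r(\Sigma_X,\gamma_n)\,d_r(\Sigma_Y,\gamma_n),\qquad
\widehat{D}_{r,n}=d_r(\widehat{\Sigma}_X,\gamma_n)\,d_r(\widehat{\Sigma}_Y,\gamma_n).
\]
The test statistic is
\[
\widehat{T}_n=\frac{n\widehat{N}_n-\widehat{D}_{1,n}}{\sqrt2\,\widehat{D}_{2,n}}.
\]
Its value on the event $\{\widehat{D}_{2,n}=0\}$ is immaterial, since Lemma \ref{plugin} below shows that the probability of this event tends to $0$.

\subsection{Asymptotic normality}

\noindent Our assumptions are the following:

\bigskip

\noindent $(\mathscr{B}_1)$: $K$ and $L$ are bounded;

\bigskip

\noindent $(\mathscr{B}_2)$: $\Sigma_X$ and $\Sigma_Y$ have infinite rank;

\bigskip

\noindent $(\mathscr{B}_3)$: $\delta_nD_{1,n}/D_{2,n}\rightarrow0$, where $\delta_n=\gamma_n^{-1}n^{-1/2}$.

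\begin{theorem}\label{main}
Suppose that $(\mathscr{B}_1)$ and $(\mathscr{B}_2)$ hold, and that $\gamma_n^{-6}n^{-1}\rightarrow0$ or, more generally, that $(\mathscr{B}_3)$ holds. If $\mathscr{H}_0$ is true, then $\widehat{T}_n\stackrel{\mathscr{D}}{\longrightarrow}\mathcal{N}(0,1)$ as $n\rightarrow+\infty$.
\end{theorem}

\noindent This contains Theorem 1 of \cite{manfoumbi22}, which assumes $(\mathscr{B}_1)$, $(\mathscr{B}_2)$ and $\gamma_n^{-6}n^{-1}\rightarrow0$, and in addition that the kernels are universal and that
\begin{equation}\label{roots}
\sum_p\lambda_p^{1/2}<+\infty,\qquad\sum_q\mu_q^{1/2}<+\infty .
\end{equation}

\begin{remark}
Condition $(\mathscr{B}_3)$ is the analogue of the one used in \cite{harchaoui08} for the two-sample problem. If \eqref{roots} does hold, the inequality $\lambda/(\lambda+\gamma)\leq(\lambda/\gamma)^{1/2}$ gives $D_{1,n}=O(\gamma_n^{-1})$. In the setting of \cite{manfoumbi22} it is therefore enough that $\gamma_n^{-4}n^{-1}\rightarrow0$.
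\end{remark}

\section{Proofs}

\subsection{Preliminary lemmas}

\noindent First, we treat the squared norm of a sum of independent vectors. Here $C$ denotes an absolute constant, which may change from line to line.

\begin{lemma}\label{swap}
Let $\xi_1,\dots,\xi_n$ be i.i.d. centered random vectors in a separable real Hilbert space, with $\Vert\xi_1\Vert\leq1$. Suppose that the coordinates of $\xi_1$ in some orthonormal basis $\{h_k\}$ are uncorrelated, with variances $c_k/n$, where $c_k\leq1$. Put $S=\sum_j\xi_j$ and $D_r=(\sum_kc_k^r)^{1/r}$. Then, for $\vert\theta\vert\leq1$,
\[
\Big\vert\E\, e^{\ii\theta(\Vert S\Vert^2-D_1)}-e^{-\theta^2D_2^2}\Big\vert
\leq C\Big(\vert\theta\vert\,n\,\E\Vert\xi_1\Vert^3+\vert\theta\vert^3D_2^2\Big).
\]
\end{lemma}

\noindent\textit{Proof}. Note that $D_2\leq D_1=n\E\Vert\xi_1\Vert^2<+\infty$. Let $\{g_k\}$ be independent standard normal variables, and let $\zeta_1,\dots,\zeta_n$ be i.i.d. copies of $\sum_k(c_k/n)^{1/2}g_kh_k$, independent of the $\xi_j$. Then $\zeta_j$ and $\xi_j$ have the same mean and covariance. Put $G=\sum_j\zeta_j$.

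\medskip

\noindent\textit{The Gaussian case.} The variable $\Vert G\Vert^2-D_1$ has the law of $\sum_kc_k(g_k^2-1)$. By Taylor's formula, $\E e^{\ii\theta c_k(g_k^2-1)}$ and $e^{-\theta^2c_k^2}$ are both within $C\vert\theta c_k\vert^3$ of $1-\theta^2c_k^2$. Since $\vert\prod x_k-\prod y_k\vert\leq\sum\vert x_k-y_k\vert$ for numbers of modulus at most one,
\begin{equation}\label{gauss}
\Big\vert\E\, e^{\ii\theta(\Vert G\Vert^2-D_1)}-e^{-\theta^2D_2^2}\Big\vert\leq C\vert\theta\vert^3\sum_kc_k^3\leq C\vert\theta\vert^3D_2^2 .
\end{equation}

\noindent\textit{Replacement of $S$ by $G$.} With $F(x)=e^{\ii\theta\Vert x\Vert^2}$ and $U_j=\sum_{l<j}\zeta_l+\sum_{l>j}\xi_l$, we have
\begin{equation}\label{telescope}
F(S)-F(G)=\sum_{j=1}^n\big(F(U_j+\xi_j)-F(U_j+\zeta_j)\big).
\end{equation}
For $z\in\{\xi_j,\zeta_j\}$, put $\alpha=2\theta\langle U_j,z\rangle$ and $\beta=\theta\Vert z\Vert^2$, and define $R$ by
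\[
F(U_j+z)=F(U_j)\,e^{\ii(\alpha+\beta)}=F(U_j)\Big(1+\ii\alpha+\ii\beta-\frac{\alpha^2}{2}\Big)+R .
\]
As $z$ is independent of $U_j$, the expectation of the first term on the right depends on $z$ only through its mean and covariance. It therefore cancels in \eqref{telescope}, and only $R$ has to be bounded.

Let $m=\max(\vert\alpha\vert,\vert\beta\vert^{1/2})$. If $m\leq1$, Taylor's formula gives $\vert R\vert\leq\vert\alpha+\beta\vert^3/6+\vert\alpha\beta\vert+\beta^2/2\leq3m^3$. If $m>1$, the triangle inequality gives $\vert R\vert\leq5m^3$. In both cases, since $\vert\theta\vert\leq1$,
\[
\vert R\vert\leq C\vert\theta\vert\big(\vert\langle U_j,z\rangle\vert^3+\Vert z\Vert^3\big).
\]
For a fixed unit vector $h$, the variable $\langle U_j,h\rangle$ is a sum of independent centered real variables $w_l$, with total variance $\sigma^2\leq\sum_kc_k\langle h,h_k\rangle^2\leq1$. Each $w_l$ is either Gaussian or bounded by one, so
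\[
\E\langle U_j,h\rangle^4=3\sigma^4+\sum_l\big(\E w_l^4-3(\E w_l^2)^2\big)\leq3\sigma^4+\sigma^2\leq4 .
\]
Conditioning on $z$, we get $\E\vert\langle U_j,z\rangle\vert^3\leq4^{3/4}\,\E\Vert z\Vert^3$, and thus $\E\vert R\vert\leq C\vert\theta\vert\,\E\Vert z\Vert^3$. Moreover $\E\Vert\zeta_j\Vert^4=n^{-2}(D_1^2+2D_2^2)\leq3(\E\Vert\xi_1\Vert^2)^2$, so that $\E\Vert\zeta_j\Vert^3\leq3^{3/4}\,\E\Vert\xi_1\Vert^3$ by Jensen's inequality. Hence \eqref{telescope} yields
\[
\vert\E F(S)-\E F(G)\vert\leq C\vert\theta\vert\,n\,\E\Vert\xi_1\Vert^3 ,
\]
which, with \eqref{gauss}, proves the lemma. \hfill$\square$

\bigskip

\noindent Secondly, we reduce the statistic to such a squared norm. Under $(\mathscr{B}_2)$, infinitely many of the ratios $\lambda_p/(\lambda_p+\gamma_n)$ tend to $1$, and likewise for $Y$. Therefore
\begin{equation}\label{diverge}
d_r(\Sigma_X,\gamma_n)\rightarrow+\infty,\qquad d_r(\Sigma_Y,\gamma_n)\rightarrow+\infty,\qquad D_{1,n}\geq D_{2,n}\rightarrow+\infty .
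\end{equation}
In particular, $(\mathscr{B}_3)$ implies $\delta_n\rightarrow0$. Let
\[
A=(\Sigma_X+\gamma_n\mathbb{I})^{-1/2},\qquad B=(\Sigma_Y+\gamma_n\mathbb{I})^{-1/2},
\]
and let $\widehat{A}$ and $\widehat{B}$ be the same operators built from $\widehat{\Sigma}_X$ and $\widehat{\Sigma}_Y$. Under $(\mathscr{B}_1)$, the centered vectors $a_j=Au_j$ and $b_j=Bv_j$ satisfy
\begin{equation}\label{bounded}
\Vert a_j\Vert^2\leq\kappa\gamma_n^{-1},\qquad\Vert b_j\Vert^2\leq\kappa\gamma_n^{-1},
\end{equation}
where $\kappa$ depends only on the kernels. Setting $S_n=n^{-1/2}\sum_{j=1}^nb_j\otimes a_j$, we have:

\begin{lemma}\label{plugin}
Under $(\mathscr{B}_1)$, $(\mathscr{B}_2)$ and $(\mathscr{B}_3)$,
\[
n\widehat{N}_n=\big(1+O_P(\delta_n)\big)\big(\Vert S_n\Vert_\HS+O_P(\delta_n)\big)^2
\]
and $\widehat{D}_{r,n}=\big(1+O_P(\delta_n)\big)D_{r,n}$ for $r\in\{1,2\}$.
\end{lemma}

\noindent\textit{Proof}. By \eqref{mean}, applied to $u_j\otimes u_j$ and to $u_j$, the variable $\eta=\gamma_n^{-1}\Vert\widehat{\Sigma}_X-\Sigma_X\Vert_\HS$ is $O_P(\delta_n)$. So $\eta<1$ with probability tending to one. In the order of self-adjoint operators,
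\[
\pm(\widehat{\Sigma}_X-\Sigma_X)\leq\eta\gamma_n\mathbb{I}\leq\eta(\Sigma_X+\gamma_n\mathbb{I}).
\]
Inversion reverses the order of positive invertible operators, so that, when $\eta<1$,
\[
(1+\eta)^{-1}A^2\leq\widehat{A}^2\leq(1-\eta)^{-1}A^2 .
\]
Write $\approx$ for equality up to a factor $1+O_P(\delta_n)$. Since $\Vert\widehat{A}M\Vert_\HS^2=\Tr(M^*\widehat{A}^2M)$, we obtain $\Vert\widehat{A}M\Vert_\HS\approx\Vert AM\Vert_\HS$ for any Hilbert-Schmidt operator $M$, even one depending on the sample. The same holds for $\widehat{B}$ and $B$ and, by taking adjoints, for factors on the right. Consequently,
\begin{align*}
(n\widehat{N}_n)^{1/2}&=\sqrt n\,\Vert\widehat{A}\widehat{\Sigma}_{XY}\widehat{B}\Vert_\HS
\approx\sqrt n\,\Vert A\widehat{\Sigma}_{XY}B\Vert_\HS
=\Vert S_n-\sqrt n\;\overline{b}\otimes\overline{a}\Vert_\HS,\\
d_1(\widehat{\Sigma}_X,\gamma_n)&=\Vert\widehat{A}\widehat{\Sigma}_X^{1/2}\Vert_\HS^2
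\approx\Vert A\widehat{\Sigma}_X^{1/2}\Vert_\HS^2
=\frac1n\sum_{j=1}^n\Vert a_j\Vert^2-\Vert\overline{a}\Vert^2,\\
d_2(\widehat{\Sigma}_X,\gamma_n)&=\Vert\widehat{A}\widehat{\Sigma}_X\widehat{A}\Vert_\HS
\approx\Vert A\widehat{\Sigma}_XA\Vert_\HS .
\end{align*}
By \eqref{mean} and \eqref{bounded}, $\Vert\overline{a}\Vert$ and $\Vert\overline{b}\Vert$ are $O_P(\gamma_n^{-1/2}n^{-1/2})$. The first right-hand side is thus $\Vert S_n\Vert_\HS+O_P(\delta_n)$. By \eqref{mean} and \eqref{bounded} again, the second is within $O_P(\delta_n)$ of $\E\Vert a_1\Vert^2=d_1(\Sigma_X,\gamma_n)$. The third is within $\eta$ of $\Vert A\Sigma_XA\Vert_\HS=d_2(\Sigma_X,\gamma_n)$, because $A$ has operator norm at most $\gamma_n^{-1/2}$. In view of \eqref{diverge}, this gives $d_r(\widehat{\Sigma}_X,\gamma_n)\approx d_r(\Sigma_X,\gamma_n)$. Multiplying by the same relation for $Y$ completes the proof. \hfill$\square$

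\subsection{Proof of Theorem \ref{main}}

\noindent We have $D_{1,n}\leq\gamma_n^{-2}\Tr(\Sigma_X)\Tr(\Sigma_Y)$ and $D_{2,n}\rightarrow+\infty$, so $\delta_nD_{1,n}/D_{2,n}=O(\gamma_n^{-3}n^{-1/2})$. Thus $\gamma_n^{-6}n^{-1}\rightarrow0$ implies $(\mathscr{B}_3)$, which we now assume.

We apply Lemma \ref{swap} to $\xi_j=n^{-1/2}\,b_j\otimes a_j$, in the space of Hilbert-Schmidt operators from $\mathcal{H}_\mathcal{Y}$ to $\mathcal{H}_\mathcal{X}$ with the basis $\{f_q\otimes e_p\}$. Under $\mathscr{H}_0$, the vectors $a_j$ and $b_j$ are independent, and their covariance operators $A\Sigma_XA$ and $B\Sigma_YB$ are diagonal in $\{e_p\}$ and $\{f_q\}$. The coordinates $n^{-1/2}\langle a_j,e_p\rangle\langle b_j,f_q\rangle$ of $\xi_j$ are therefore centered and uncorrelated, with variances $c_{pq}/n$, where
\[
c_{pq}=\frac{\lambda_p}{\lambda_p+\gamma_n}\cdot\frac{\mu_q}{\mu_q+\gamma_n}\leq1,\qquad
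\Big(\sum_{p,q}c_{pq}^r\Big)^{1/r}=D_{r,n}.
\]
By \eqref{bounded}, $\Vert\xi_j\Vert_\HS\leq\kappa\delta_n$, which is at most $1$ for large $n$, and $n\E\Vert\xi_1\Vert_\HS^3\leq\kappa\delta_nD_{1,n}$. Put
\[
T_n=\frac{\Vert S_n\Vert_\HS^2-D_{1,n}}{\sqrt2\,D_{2,n}}.
\]
For fixed $t\in\mathbb{R}$ and large $n$, Lemma \ref{swap} with $\theta=t/(\sqrt2D_{2,n})$ gives
\[
\big\vert\E\, e^{\ii tT_n}-e^{-t^2/2}\big\vert\leq C\bigg(\kappa\vert t\vert\,\frac{\delta_nD_{1,n}}{D_{2,n}}+\frac{\vert t\vert^3}{D_{2,n}}\bigg)\longrightarrow0 .
\]
By L\'evy's continuity theorem, $T_n\stackrel{\mathscr{D}}{\longrightarrow}\mathcal{N}(0,1)$.

Finally, $\E\Vert S_n\Vert_\HS^2=D_{1,n}\rightarrow+\infty$, so Markov's inequality and Lemma \ref{plugin} give
\[
n\widehat{N}_n-\widehat{D}_{1,n}=\Vert S_n\Vert_\HS^2-D_{1,n}+O_P(\delta_nD_{1,n}).
\]
Dividing by $\sqrt2\,\widehat{D}_{2,n}=\sqrt2\,D_{2,n}(1+o_P(1))$, we obtain
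\[
\widehat{T}_n=\big(1+o_P(1)\big)\Big(T_n+O_P\big(\delta_nD_{1,n}/D_{2,n}\big)\Big),
\]
and the theorem follows from $(\mathscr{B}_3)$ and Slutsky's theorem. \hfill$\square$

\end{document}
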